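# A Sharp Limit to Dual Integrality in Facility Location on Even Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Chen and Zang showed that the linear system of the prize-collecting facility location problem is totally dual integral exactly when the input digraph is even. We determine how much of this min-max relation survives when each customer has its own limit, at most $k$, on the number of facilities serving it. For an even digraph with integral weights, the minimum cost of an integral dual solution is at most $2-1/k$ times the maximum profit of an integral primal solution. For every $k$, examples show that this factor cannot be lowered, even if the dual solution may be fractional. Already for $k=2$, the problem is APX-hard on even digraphs. The examples also show that the constraint matrix of an even digraph need not be totally unimodular, contrary to a step in the preprint of Chen, Chen and Zang. We characterize the digraphs for which it is totally unimodular, and the case $k=1$ of our bound gives a proof of their theorem without that step.

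## 1 Introduction

In the prize-collecting facility location problem of Baïou and Barahona [2], each vertex of a digraph $G=(V,A)$ holds a customer and is a possible site for a facility. Opening a facility at $u$ earns $w_u$, and letting it serve $v$ along an arc $uv$ earns $w_{uv}$. The weights are integers of either sign. Each customer is served at most once, and an open facility always serves the customer at its own site.

We allow the customer at $v$ to be served by up to $b_v$ distinct facilities, where $b_v$ is a positive integer. This is the prize-collecting counterpart of fault-tolerant facility location [8]. Its linear programming relaxation is

$$
\begin{aligned}
\text{(P)}\quad \text{Maximize}\quad & \sum_{uv\in A}w_{uv}x_{uv}+\sum_{v\in V}w_vy_v\\
\text{subject to}\quad & \sum_{uv\in A}x_{uv}+y_v\le b_v &&\forall\, v\in V, &&\text{(1.1a)}\\
& x_{uv}-y_u\le 0 &&\forall\, uv\in A, &&\text{(1.1b)}\\
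& x\ge 0,\quad 0\le y\le \mathbf 1. && &&\text{(1.1c)}
\end{aligned}
$$

We write $\pi_b(G)$ for this system, $P_b(G)$ for its polytope, and $M(G)$ for the coefficient matrix of (1.1a-b). The original problem is the case $b=\mathbf 1$.

Our digraphs have no loops or parallel arcs, though opposite arcs are allowed. Paths, cycles and blocks are those of the underlying undirected multigraph. A vertex is *mixed* in a subgraph if the subgraph has an arc entering it and an arc leaving it. A *sink* of a cycle is a vertex entered by two arcs of the cycle. A cycle is *even* if its number of arcs plus its number of sinks is even, and $G$ is *even* if all its cycles are. A system is *totally dual integral* (TDI) if its dual has an integral optimal solution for each integral objective with a finite optimum; see Schrijver [10].

**Theorem 1.1** [2, 5] *A digraph $G$ is even if and only if $P_{\mathbf 1}(G)$ is integral, and if and only if $\pi_{\mathbf 1}(G)$ is TDI.*

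The first equivalence is due to Baïou and Barahona [2], who later gave a combinatorial algorithm for even digraphs [3]. The second is due to Chen, Chen and Zang [5], who derive it from the assertion that $M(G)$ is restricted totally unimodular whenever $G$ is even. (We refer throughout to the preprint version of [5].) That assertion would make $\pi_b(G)$ TDI for every $b$.

The assertion is false. Define the *windmill* $W_d$ to have vertices $z,u_1,\dots,u_d,c_1,\dots,c_d$ and arcs

$$u_iz,\quad zc_i,\quad u_ic_i\qquad(1\le i\le d).$$

Its only cycles are $d$ triangles with one sink each, so it is even. Delete from $M(W_d)$ the rows (1.1a) of the $u_i$ and the columns of the $y_{c_i}$. Eliminating $x$ by means of the rows (1.1b) leaves the forms $y_z+\sum_i y_{u_i}$ and $y_z+y_{u_i}$, whose determinant is $1-d$. So $M(W_3)$ is not even totally unimodular. The argument in [5] overlooks cycles of the matrix that visit the row and the column of the same vertex at different times.

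How far, then, does Theorem 1.1 extend beyond $b=\mathbf 1$? The dual of (P) is

$$
\begin{aligned}
\text{(D)}\quad \text{Minimize}\quad & \sum_{v\in V}(b_v\alpha_v+\gamma_v)\\
\text{subject to}\quad & \alpha_v+\beta_{uv}\ge w_{uv} &&\forall\, uv\in A, &&\text{(1.2a)}\\
& \alpha_u+\gamma_u-\sum_{uv\in A}\beta_{uv}\ge w_u &&\forall\, u\in V, &&\text{(1.2b)}\\
& \alpha,\beta,\gamma\ge0. && &&\text{(1.2c)}
\end{aligned}
$$

One may read $\alpha_v$ as the price of each of the $b_v$ service slots at $v$, and $\gamma_u$ as the rent of site $u$. The constraints say that no facility has any profit left after paying its rent and buying the slots it uses. When $b=\mathbf 1$, the rents can be absorbed into the prices, and (D) becomes the dual studied in [5].

Let $\nu$ be the maximum value of an integral solution of (P), let $\tau$ be the minimum value of an integral solution of (D), and let $\nu^*$ be the common optimum of (P) and (D). Then $\nu\le\nu^*\le\tau$. Our main result gives the exact worst case.

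**Theorem 1.2** *Let $k$ be a positive integer.*

*(i) If $G$ is even, $w$ is integral, and $1\le b_v\le k$ for all $v$, then $\tau\le(2-1/k)\,\nu$.*

*(ii) The factor is best possible. There are windmills with integral $w$ and $1\le b_v\le k$ for which $\tau/\nu=2-1/k$, and for which $\nu^*/\nu$ is arbitrarily close to $2-1/k$.*

For $k=1$, part (i) says that $\tau=\nu$, so the theorem of Chen, Chen and Zang stands. Their running time bound stands as well; see the remark after the proof. Their results on the classical uncapacitated problem concern digraphs without mixed vertices and are not affected. Combining part (i) with the theorem of Baïou and Barahona gives the following approximate min-max relation.

**Corollary 1.3** *A digraph is even if and only if $\tau\le(2-1/\max_v b_v)\,\nu$ for all positive integral $b$ and all integral $w$.*

We can also say exactly when nothing is lost. Let $\mu(G)$ be the largest number of blocks of $G$ in which a single vertex is mixed. For example, $\mu(W_d)=d$.

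**Theorem 1.4** *For a digraph $G$, the following are equivalent:*

*(i) $G$ is even and $\mu(G)\le2$;*

*(ii) $M(G)$ is totally unimodular;*

*(iii) $\pi_b(G)$ is TDI for every positive integral $b$;*

*(iv) $P_b(G)$ is integral for every $b\in\{1,2\}^V$.*

Just beyond these cases the problem becomes intractable.

**Theorem 1.5** *Finding an optimal integral solution of (P) is APX-hard, even if $G$ is even, $\mu(G)\le3$, and $b\in\{1,2\}^V$.*

We note finally that "TDI" in Theorem 1.1 cannot be strengthened to "box-TDI". If it could, adding $y\le\frac12\mathbf 1$ to $\pi_{\mathbf 1}(W_3)$ and doubling the right-hand side would give a TDI system, so $P_{\mathbf 2}(W_3)$ would be integral. But this polytope has a vertex with all $y_{c_i}=1$ and all other coordinates equal to $\frac12$.

## 2 Proofs

The *graph* of a $(0,\pm1)$ matrix has a node for each row and each column, and an edge for each nonzero entry. The matrix is *restricted totally unimodular* (RTUM) if the entries on every cycle of its graph sum to a multiple of 4 [12]. We use three classical facts.

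- An RTUM matrix is totally unimodular (Commoner [6]).
- A $(0,\pm1)$ matrix is totally unimodular if and only if the entries of every square submatrix with even row and column sums add up to a multiple of 4 (Camion [4]).
- A system with a totally unimodular matrix is TDI, and its polyhedron is integral when the right-hand side is integral (see [10, Chapter 19]).

The *split graph* $S(G)$ is the bipartite graph with two nodes $v^-,v^+$ for each vertex $v$. It has an edge $u^+v^-$ for each arc $uv$, and an edge $v^-v^+$, called a *link*, for each vertex $v$. Identify $v^-$ with the row (1.1a) of $v$, and $v^+$ with the column of $y_v$. The graph of $M(G)$ is then obtained from $S(G)$ by giving each link the entry 1 and replacing every other edge by a path with entries $-1,1,1$. Thus each edge of $S(G)$ contributes exactly 1 to a sum of entries.

The *lift* of a cycle $Q$ of $G$ is the cycle of $S(G)$ formed by the arcs of $Q$ and the links at its mixed vertices. If $Q$ has $\ell$ arcs and $s$ sinks, then it has $\ell-2s$ mixed vertices, and its lift has length $2(\ell-s)$. So $Q$ is even exactly when the length of its lift is divisible by 4.

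The assertion of [5] does hold inside each block. The last step of the proof is a parity argument familiar from the theory of RTUM matrices [7, 12].

**Lemma 2.1** *If $G$ is even and consists of a single block, then every cycle of $S(G)$ has length divisible by 4.*

**Proof.** Call a cycle of $S(G)$ *bad* if its length is $2 \pmod 4$. By a *chord* of a cycle we mean a link that has both ends on the cycle but is not one of its edges. A cycle without chords is a lift, so it is not bad.

A chord splits a cycle $C$ into two cycles of total length $|C|+2$, each with fewer chords than $C$. At least one of these three cycles is bad.

Suppose that $C$ is a bad cycle with as few chords as possible. Let a chord $e=v^-v^+$ split it into $C_1$ and $C_2$. By minimality and the preceding paragraph, neither $C_1$ nor $C_2$ has a chord. Hence any other chord $e'$ of $C$ crosses $e$. In that case the ends of $e$ and $e'$ cut $C$ into four paths, and each pair of opposite paths forms a cycle with $e$ and $e'$. These two cycles have total length $|C|+4$, so one is bad. It has fewer chords than $C$, a contradiction.

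So $e$ is the only chord of $C$. Therefore $C_1,C_2$ are the lifts of cycles $Q_1,Q_2$ that meet only in $v$, and $v$ is mixed in both. Since $G-v$ is connected, it has a path from some vertex $u$ of $Q_1-v$ to $Q_2-v$ with no internal vertex on $Q_1\cup Q_2$. Continue this path along $Q_2$ to $v$. Together with $Q_1$, this gives three internally disjoint paths between $u$ and $v$.

At each of $u$ and $v$, either a majority of the three arcs enter, or a majority leave. The direction taken along $Q_2$ decides the majority at $v$ and does not affect $u$. Choose it so that the two majorities are opposite. The three paths then lift to three internally disjoint paths from $u^-$ to $v^+$, or from $u^+$ to $v^-$. Each has odd length, so the three cycles they form have total length $2\pmod 4$. These cycles are lifts, and one of them is bad, a contradiction. ∎

We now prove the upper bound. Working up the block tree, we replace the true value function at each vertex by a concave substitute, for which integral prices exist. The main point is to keep the errors of these replacements from compounding. The substitutes are laminar concave functions in the sense of Murota [9], and the inequality $q_i\le p_i$ below is a substitutability property of the kind found by Shapley [11].

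**Proof of Theorem 1.2(i).** Put $\theta=1-1/k$, and write $\xi^+=\max\{\xi,0\}$ for a number $\xi$. We may assume that $G$ is connected. Fix a root $o$. The *child blocks* of a vertex $v$ are the blocks whose vertex nearest to $o$ is $v$. Their other vertices are the *children* of $v$. Let $G_v$ be the subgraph induced by $v$ and all its descendants.

A *state* of $v$ is a pair $\sigma=(y,X)$ of nonnegative integers with $y\le1$ and $y+X\le b_v$. It is *closed* if $y=0$. Here $X$ counts the slots of $v$ reserved for facilities outside $G_v$. We define two functions.

- $r_v(y,X)$ is the maximum profit of an integral solution of (P) on $G_v$ with $y_v=y$, when $b_v$ is replaced by $b_v-X$.
- For integers $a,t\ge0$, $\tau_v(a,t)$ is the minimum cost of an integral solution of (D) on $G_v$ with $\alpha_v\ge a$, when $w_v$ is replaced by $w_v+t$.

We shall construct, for each $v$, an integer-valued function $f_v$ on its states with the following properties, where $e_v=f_v-r_v$.

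**(A)** $f_v(y,X)=cy+g(X)+h(X+y)$, where $c$ is an integer and $g,h$ are nonincreasing concave integer-valued functions on $\{0,\dots,b_v\}$.

**(B)** $\tau_v(a,t)\le\max_{(y,X)}\{f_v(y,X)+aX+ty\}$ for all integers $a,t\ge0$.

**(C)** $e_v(\sigma)+\theta e_v(\sigma')\le\theta f_v(0,0)$ for every state $\sigma$ and every closed state $\sigma'$.

These properties imply the theorem. By (B), $\tau=\tau_o(0,0)\le f_o(\sigma)$ for some $\sigma$. By (C) with $\sigma'=(0,0)$,

$$f_o(\sigma)\le r_o(\sigma)+\theta r_o(0,0)\le(1+\theta)\nu .$$

Fix $v$, write $b=b_v$, and assume that $f_u$ has been constructed for each child $u$. The argument includes the case in which $v$ has no children.

A *plan* is a 0-1 vector $s=(x,y)$, indexed by $v$, its children and the arcs of its child blocks, that satisfies (1.1b) on these arcs and (1.1a) at each child. Let $X_u$ be the number of chosen arcs entering $u$. Then $s$ gives each child $u$ the state $(y_u,X_u)$. No bound is imposed on $X_v$. Put

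$$F(s)=w_vy_v+\sum_{uu'} w_{uu'}x_{uu'}+\sum_{u\text{ a child}}f_u(y_u,X_u).$$

Define $R(s)$ in the same way with $r_u$ in place of $f_u$. Then $r_v(y,X)$ is the maximum of $R$ over the plans with $y_v=y$ and $X_v\le b-y-X$.

For $j\ge0$, let $\varphi(y,j)$ be the maximum of $F$ over the plans with $y_v=y$ and $X_v\le j$. Define $\varphi_B(y,j)$ likewise for a single child block $B$, omitting the term $w_vy_v$. Then

$$\varphi(y,j)=w_vy+\max\Big\{\sum_B\varphi_B(y,j_B):\ \sum_Bj_B\le j\Big\}.\tag{2.1}$$

*Step 1: A relaxation for one block.* Let $K_B$ be the polyhedron, in variables $x_{uu'}$ for the arcs of $B$ and $y_u,X_u$ for its vertices, defined by

$$x_{uu'}\le y_u,\qquad \sum_{u'u\in A(B)}x_{u'u}\le X_u,\tag{2.2}$$

$$x\ge0,\qquad X\ge0,\qquad 0\le y\le\mathbf 1,\qquad X_u+y_u\le b_u\ \ (u\ne v).\tag{2.3}$$

Consider the matrix formed by the rows (2.2) and the rows $X_u+y_u$ for all $u\in V(B)$, including $v$. Its graph is $S(B)$ with every edge replaced by a path with entries $-1,1,1$. By Lemma 2.1 this matrix is RTUM, and so totally unimodular.

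Extend each $f_u$ by interpolating the functions $g,h$ of (A) linearly, and put

$$F_B=\sum_{uu'\in A(B)} w_{uu'}x_{uu'}+\sum_{u\in V(B)-v}f_u(y_u,X_u).$$

Since $f_u$ is nonincreasing in $X_u$, the maximum of $F_B$ over the integral points of $K_B$ with $y_v=y$ and $X_v=j$ is $\varphi_B(y,j)$.

Given a point of $K_B$, confine each of $y_u$, $X_u$ and $X_u+y_u$ between the floor and the ceiling of its value at that point. This cuts out of $K_B$ an integral polytope on which $F_B$ is affine. Hence

(1) *Every point of $K_B$ is a convex combination of integral points of $K_B$, with the same average value of $F_B$, that agree with it in each of $y_v$, $X_v$, $X_v+y_v$ that is an integer.*

Apply (1) to the midpoint of optimal points for $\varphi_B(y,j-1)$ and $\varphi_B(y,j+1)$. This shows that $\varphi_B(y,\cdot)$ is concave. Next apply (1) to the midpoint of optimal points for $\varphi_B(1,j)$ and $\varphi_B(0,j-1)$, where $y_v=\frac12$ and $X_v+y_v=j$. This gives

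$$\varphi_B(1,j)-\varphi_B(1,j-1)\le\varphi_B(0,j)-\varphi_B(0,j-1).\tag{2.4}$$

*Step 2: Definition of $f_v$ and proof of (A).* For $i\ge1$ put

$$p_i=\varphi(0,i)-\varphi(0,i-1),\qquad q_i=\varphi(1,i)-\varphi(1,i-1),\qquad \bar q_i=\max\{q_i,p_{i+1}\}.$$

By (2.1) and concavity, the sequences $(p_i)$ and $(q_i)$ list the corresponding positive increments of all child blocks in nonincreasing order, followed by zeros. So (2.4) gives $q_i\le p_i$, and

$$p_1\ge\bar q_1\ge p_2\ge\bar q_2\ge\cdots\ge0.\tag{2.5}$$

Define

$$f_v(0,X)=\varphi(0,b-X),\qquad f_v(1,X)=\varphi(1,0)+\sum_{i=1}^{b-1-X}\bar q_i .$$

To obtain (A), take $g(0)=f_v(0,0)$, $h(0)=0$ and $c=f_v(1,0)-f_v(0,0)$. Determine the decrements $g_X=g(X)-g(X+1)$ and $h_X=h(X)-h(X+1)$ successively from $h_0=0$ and

$$g_X+h_X=p_{b-X}\quad(0\le X\le b-1),\qquad g_X+h_{X+1}=\bar q_{b-1-X}\quad(0\le X\le b-2).$$

These equations give the identity in (A). By (2.5), both sequences of decrements are nonnegative and nondecreasing, as required.

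*Step 3: Proof of (B).* Given $a$ and $t$, put $\lambda=\max\{a,p_b\}$. For each child block $B$ let

$$\psi_B(y)=\max_{j\ge0}\{\varphi_B(y,j)-\lambda j\},\qquad t_B=\psi_B(1)-\psi_B(0).$$

By (1), the maximum of $F_B-\lambda X_v-t_By_v$ over $K_B$ equals $\psi_B(0)$.

This maximization can be written as a linear program with an integral objective and a totally unimodular matrix. Indeed, each function $g$ or $h$ in (A), evaluated at $\xi$, is a constant minus a nonnegative integral combination of the terms $(\xi-i)^+$, $i\ge0$. Introducing a new variable for each such term adds only unit rows, copies of rows, and unit columns, up to sign. So the program has an integral optimal dual solution.

Let $\beta_{uu'}\ge0$ and $a_u\ge0$ be its multipliers for (2.2), and put $\beta_B(u)=\sum_{uu'\in A(B)}\beta_{uu'}$. By Lagrangian duality, $\psi_B(0)$ is the maximum, subject to (2.3) alone, of

$$
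\begin{aligned}
&\sum_{uu'\in A(B)}(w_{uu'}-\beta_{uu'}-a_{u'})x_{uu'}+(a_v-\lambda)X_v+(\beta_B(v)-t_B)y_v\\
&\qquad+\sum_{u\in V(B)-v}\big[f_u(y_u,X_u)+a_uX_u+\beta_B(u)y_u\big].
\end{aligned}
$$

This maximum is finite, so $a_{u'}+\beta_{uu'}\ge w_{uu'}$ on every arc of $B$, and $a_v\le\lambda$. Property (B) for the children now gives

$$\sum_{u\in V(B)-v}\tau_u(a_u,\beta_B(u))+(\beta_B(v)-t_B)^+\le\psi_B(0).\tag{2.6}$$

Take the multipliers $\beta$ of all child blocks, and a solution attaining $\tau_u(a_u,\beta_B(u))$ for each child $u$. Set

$$\alpha_v=\lambda,\qquad\gamma_v=\Big(w_v+t-\lambda+\sum_B\beta_B(v)\Big)^+ .$$

The result is an integral solution admissible for $\tau_v(a,t)$. By (2.6), its cost is at most

$$b\lambda+\sum_B\psi_B(0)+\Big(w_v+t-\lambda+\sum_Bt_B\Big)^+
=\max_{y\in\{0,1\}}\Big\{(b-y)\lambda+ty+\max_{j\ge0}\,[\varphi(y,j)-\lambda j]\Big\}.$$

For $i\ge b$ we have $q_i\le p_i\le\lambda$. So the term with $y=0$ equals

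$$\varphi(0,0)+\sum_{i=1}^b\max\{p_i,\lambda\}=\varphi(0,0)+\sum_{i=1}^b\max\{p_i,a\}=\max_X\{f_v(0,X)+aX\}.$$

The term with $y=1$ equals $t+\varphi(1,0)+\sum_{i=1}^{b-1}\max\{q_i,p_b,a\}$. This is at most

$$t+\varphi(1,0)+\sum_{i=1}^{b-1}\max\{\bar q_i,a\}=\max_X\{f_v(1,X)+aX+t\},$$

which proves (B).

*Step 4: Proof of (C).* Call a plan *idle* if all children are closed in it. An idle plan has $X_v=0$. Write $\mathbf 0$ for the zero plan. We claim that

(2) *For each $y\in\{0,1\}$ there is an idle plan $s^\circ$ with $y_v=y$ and $F(s^\circ)-F(\mathbf 0)\ge\varphi(y,0)-\varphi(0,0)$.*

For $y=0$, take $s^\circ=\mathbf 0$. For $y=1$, write a plan attaining $\varphi(1,0)$ as $s^\circ+s''$, where $s^\circ$ consists of the facility $v$ and the chosen arcs leaving it. Then $F(s'')\le\varphi(0,0)$. By (A), each child $u$ satisfies

$$f_u(y_u,X_u+1)-f_u(y_u,X_u)\le f_u(0,1)-f_u(0,0).$$

Hence $F(s^\circ+s'')-F(s'')\le F(s^\circ)-F(\mathbf 0)$, and (2) follows.

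Put $E=F-R$. Summing (C) over the children gives

$$E(s)+\theta E(s^\circ)\le\theta F(\mathbf 0)\quad\text{for every plan }s\text{ and every idle plan }s^\circ.\tag{2.7}$$

Now let $\sigma=(y,X)$ and $\sigma'=(0,X')$ be states of $v$, and put $j=b-y-X$. Let $s$ attain $\varphi(y,j)$, let $s'$ attain $\varphi(0,b-X')=f_v(\sigma')$, and take $s^\circ$ from (2). Then

$$r_v(\sigma)\ge(1-\theta)R(s)+\theta R(s^\circ),\qquad r_v(\sigma')\ge R(s').\tag{2.8}$$

Averaging (2.7) for $s$ and $s'$, with weights $1-\theta$ and $\theta$, gives

$$(1-\theta)E(s)+\theta E(s')+\theta E(s^\circ)\le\theta F(\mathbf 0).$$

Combining this with (2.8) and (2), we obtain

$$r_v(\sigma)+\theta r_v(\sigma')\ge(1-\theta)\varphi(y,j)+\theta f_v(\sigma')+\theta\big(\varphi(y,0)-\varphi(0,0)\big).$$

Let $T=p_1+\cdots+p_b$, so that $f_v(0,0)=\varphi(0,0)+T$. Then (C) will follow from

$$f_v(\sigma)\le(1-\theta)\varphi(y,j)+\theta\varphi(y,0)+\theta T.\tag{2.9}$$

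For $y=0$, this holds because $f_v(\sigma)=\varphi(0,j)\le\varphi(0,0)+T$. For $y=1$, multiplying by $k$ and rearranging turns (2.9) into

$$\sum_{i=1}^j(\bar q_i-q_i)\le(k-1)\Big(T-\sum_{i=1}^j\bar q_i\Big).$$

Here $j\le b-1\le k-1$. The last factor is at least

$$D=p_b+\sum_{l=1}^{b-1}(p_l-\bar q_l),$$

a sum of nonnegative terms. So it suffices to show that $\bar q_i-q_i\le D$ for each $i\le b-1$.

Fix $i$ and put $m_l=(p_l-q_i)^+$. We claim that $p_l-\bar q_l\ge m_l-m_{l+1}$ for $i\le l\le b-1$. If $p_l<q_i$, the right-hand side is zero. Otherwise the claim follows from $\bar q_l\le\max\{q_i,p_{l+1}\}=q_i+m_{l+1}$. Since also $p_b\ge m_b$, summing gives

$$D\ge m_i\ge m_{i+1}=\bar q_i-q_i .$$

This proves (2.9) and completes the induction. ∎

**Remark.** When $k=1$, the construction gives $f_v=r_v$ by induction, and this function is affine on the three states of $v$. For each block $B$ we need only $\varphi_B(0,0)$, $\varphi_B(0,1)$ and $\varphi_B(1,0)$. Each is the value of a 0-1 program on a submatrix of $M(B)$, which is RTUM by Lemma 2.1. Applying Yannakakis's algorithm [12] as in [5], but three times per block, recovers the $O(m^2\log^2m)$ time bound stated there, where $m=|A|$.

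Our lower bounds use *all-or-nothing weights*. Given integers $\rho_u\ge0$, put

$$w_{uv}=\rho_u\quad(uv\in A),\qquad w_u=\rho_u\,(1-d^+(u))\quad(u\in V),$$

where $d^+(u)$ is the out-degree of $u$. An open facility $u$ earns $\rho_u$ if it serves all its out-neighbors, and at most 0 otherwise. Call a set $U\subseteq V$ *admissible* if, for each $v$, it contains at most $b_v$ vertices among $v$ and its in-neighbors. Then $\nu$ is the maximum of $\sum_{u\in U}\rho_u$ over the admissible sets. Moreover, adding (1.2b) at $u$ to (1.2a) on the arcs leaving $u$ shows that every solution of (D) satisfies

$$\alpha_u+\gamma_u+\sum_{uv\in A}\alpha_v\ge\rho_u.\tag{2.10}$$

**Proof of Theorem 1.2(ii).** Take $W_d$ with $d\ge\max\{2,2k-1\}$. Let $b_z=k$, and let all other limits be 1. Put $\rho_z=k$, $\rho_{u_i}=1$ and $\rho_{c_i}=0$. An admissible set containing $z$ contains no $u_i$, and any other admissible set contains at most $k$ of the $u_i$. So $\nu=k$.

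Consider an integral solution of (D). If $\alpha_z=0$, summing (2.10) over $u_1,\dots,u_d$ shows that its cost is at least $d\ge2k-1$. If $\alpha_z\ge1$, then (2.10) at $z$ shows that its cost is at least

$$(k-1)\alpha_z+\Big(\alpha_z+\gamma_z+\sum_i\alpha_{c_i}\Big)\ge2k-1 .$$

Together with part (i), this gives $\tau=2k-1$.

Now put $t=(d-k)/(d-1)$. Set $y_z=t$, $y_{u_i}=1-t$, $y_{c_i}=0$, and $x_{uv}=y_u$ on every arc. This point is feasible because $t+d(1-t)=k$. Its value is $kt+d(1-t)=k+(k-1)t$, which tends to $2k-1$ as $d\to\infty$. ∎

**Proof of Theorem 1.4.** The implications (ii) ⇒ (iii) ⇒ (iv) are standard [10].

To prove (i) ⇒ (ii), we apply Camion's criterion. Take a submatrix of $M(G)$ with even row and column sums. Its nonzero entries form a subgraph with even degrees, which uses each path replacing an edge of $S(G)$ either wholly or not at all. So they correspond to an edge set $J$ of $S(G)$ with even degrees, and they sum to $|J|$. Since $J$ comes from a submatrix,

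(3) *If $J$ meets both $v^-$ and $v^+$, then $J$ contains the link at $v$.*

Let $A_J$ be the set of arcs corresponding to the edges of $J$ other than links. It has even degree at every vertex of $G$, so it decomposes into cycles. Hence its part $A_B$ in each block $B$ also has even degrees.

Call $B$ *odd at $v$* if an odd number of arcs of $A_B$ enter $v$. In that case an odd number also leave $v$, so $v$ is mixed in $B$. Let $J_B$ consist of the edges corresponding to $A_B$ and the links at the vertices where $B$ is odd. Then $J_B$ has even degrees in $S(B)$, so $|J_B|$ is divisible by 4, by Lemma 2.1.

Let $n_v$ be the number of blocks that are odd at $v$. By (i), $n_v\le2$. If the link at $v$ lies in $J$, the degree of $v^-$ shows that $n_v$ is odd, so $n_v=1$. Otherwise $n_v=0$ by (3). Thus the sets $J_B$ partition $J$, and $|J|$ is divisible by 4.

It remains to prove (iv) ⇒ (i). Taking $b=\mathbf 1$, we see from the theorem of Baïou and Barahona that $G$ is even. Suppose that some vertex $v$ is mixed in three blocks. Any two arcs of a block lie on a common cycle. So there are three cycles, pairwise meeting only in $v$, in each of which $v$ is mixed.

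Let $b_v=2$, and let all other limits be 1. Give the value $\frac12$ to $x$ on the arcs of these cycles and to $y$ at their tails, and give 0 to all other variables. This point lies in $P_b(G)$. Constraint (1.1b) is tight on the three cycles, and (1.1a) is tight at the head of each of their arcs.

Consider any point satisfying all the same tight constraints. Follow the lift of one of the cycles from $v^+$, away from the link at $v$. The values of $y$ at successive nodes $u^+$ alternate between $y_v$ and $1-y_v$. The length of the lift is divisible by 4, so it has an even number of such nodes. The arc entering $v$ therefore carries $1-y_v$. Constraint (1.1a) at $v$ now reads $y_v+3(1-y_v)=2$, so $y_v=\frac12$. This determines all coordinates. Hence our fractional point is a vertex, contrary to (iv). ∎

**Proof of Theorem 1.5.** We reduce from the maximum stable set problem in cubic graphs, which is APX-hard [1]. Let $\Gamma$ be a cubic graph with $n$ vertices and stability number $s$.

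Start with the vertices of $\Gamma$. For each edge $e=ij$, with its ends taken in either order, add a copy of $W_2$ with center $z_e$, a new vertex $c_e$, and the arcs $iz_e$, $z_ec_e$, $jc_e$. Call the resulting digraph $G$.

Every cycle of $G$ is either a windmill triangle or a union of paths $i\,z_e\,c_e\,j$. Each such path contributes three arcs and one sink, so $G$ is even. Only the vertices $z_e$ are mixed, each in at most three blocks.

Let $b=2$ at each $z_e$ and $b=1$ elsewhere. Use all-or-nothing weights with $\rho=2$ at each $z_e$, with $\rho=1$ at the vertices of $\Gamma$ and at the copies of $u_1,u_2$, and with $\rho=0$ elsewhere.

Fix the intersection $I$ of an admissible set with $V(\Gamma)$. The gadgets can then be optimized independently. In the gadget of $e=ij$, choosing $z_e$ is possible exactly when $j\notin I$, and the gadget then earns 2. Without $z_e$, the most it can earn is 2 if $i\notin I$, and 1 if $i\in I$. So its best profit is 2, unless both $i$ and $j$ lie in $I$, when it is 1.

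Since $\Gamma$ has $3n/2$ edges, the best total profit for $I$ is

$$3n+|I|-|E(\Gamma[I])|.$$

Deleting one end of each edge inside $I$ leaves a stable set of size at least $|I|-|E(\Gamma[I])|$. Hence $\nu=3n+s$, and any solution of profit $\nu-\delta$ yields, in polynomial time, a stable set of size at least $s-\delta$. As $s\ge n/4$, we have $\nu\le13s$. The reduction is therefore an L-reduction. ∎
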